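# Stopped MixFlows: The Optimal Rate of Variational Inference with Exact Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

MixFlows are variational families that combine independent sampling and exact density evaluation with the asymptotic exactness of Markov chain Monte Carlo (MCMC). Their best known guarantee takes about $\varepsilon^{-2}$ steps per evaluation to reach total variation error $\varepsilon$, while MCMC often needs only $\log(1/\varepsilon)$. We show that the optimal cost is $1/\varepsilon$. First, following Ergodic Generative Flows, we replace the uniform flow length of a MixFlow by a state-dependent stopping rule that solves a flow-matching equation. After one calibration run, the resulting family has an exact density, and error $\varepsilon$ at expected cost $O(1/\varepsilon)$. Second, we prove that every black-box family with exact densities has cost $\Omega(1/\varepsilon)$. Up to logarithms, this holds even for well-conditioned log-concave targets. Families with a fixed number of steps need $\varepsilon^{-2}/\log(1/\varepsilon)$, so adaptive stopping is necessary for the optimal rate.

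## 1. Introduction

Approximate inference starts from a density $\gamma$ that can be evaluated but not integrated, and seeks a usable substitute for $\pi=\gamma/Z$. MCMC converges to $\pi$, often geometrically, but the density of its output is unavailable. Normalizing flows give independent samples with their densities, but are guaranteed to be accurate only at the optimum of a non-convex problem.

MixFlows (Xu, Chen and Campbell, 2023) have both advantages. They push a reference distribution through a uniformly random number of iterations of an ergodic, measure-preserving map. Diluvi et al. (2024) extend them to discrete variables, and Xu and Campbell (2025) build them from arbitrary involutive MCMC kernels.

How fast such a family can converge has remained open. Xu and Campbell (2025, Section 4.4) observe that averaging over $N$ steps limits the rate to $1/N$. They introduce an ensemble variant in an attempt to recover the geometric convergence of MCMC, but its bound still costs about $\varepsilon^{-2}$ steps. Three questions follow. First, can any family improve on $\varepsilon^{-2}$? Second, is geometric convergence compatible with exact densities? Third, which feature of the existing constructions slows them down?

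We answer all three using the idea behind Ergodic Generative Flows (EGFs) of Brunswic et al. (2025). In an EGF, a few invertible ergodic moves provide exploration and a computable inflow, and a stopping rule shapes the output distribution. EGFs train that rule. We compute it on demand along a single orbit, and show that a short piece of the orbit usually suffices.

**Main contributions:**

1. We construct *stopped MixFlows*. Their density is exact, and their expected cost is bounded by a constant times their maximal length times their error bound.
2. We obtain error $\varepsilon$ at cost $O(1/\varepsilon)$ from any involutive MCMC kernel with a spectral gap and any reference with finite $\chi^2$-divergence. For strongly log-concave targets, we obtain a constant that is polynomial in the dimension.
3. We prove matching lower bounds for all black-box families with exact densities. For density ratios in $[1,M]$, the optimal cost is $\Theta(M/\varepsilon)$, and attaining it requires a one-time cost of $\Theta(M/\varepsilon^2)$.

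## 2. Preliminaries: MixFlows and Generative Flows

Let $\mathcal S$ be a standard Borel space, which may include auxiliary variables. The target $\gamma$ and the reference probability $q_0$ have positive densities, and we use one symbol for a measure and its density. We can sample $q_0$ and evaluate both densities. We write $\mathrm{TV}(q,\pi)=\int(q-\pi)^+$.

For a $\pi$-preserving bijection $f$, the MixFlow of length $N$ has density

$$\bar q_N(s)=\gamma(s)\,\frac1N\sum_{t=1}^N\frac{q_0}{\gamma}(f^{-t}s).\tag{1}$$

It converges to $\pi$ in total variation when $f$ is ergodic. Xu and Campbell (2025) replace the iterates of $f$ by a frozen sequence of random maps. Their *backward* MixFlow has density (1) with the inverse random maps applied in succession.

To compare all such constructions, we use the following model.

**Definition 2.1 (Exact-density scheme).** A scheme accesses an unnormalized target $\gamma$ from a known class through queries. A query at $x$ returns $\gamma(x)$ and any derivatives that exist there. The scheme has two randomized stages.

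- *Training* makes at most $Q$ queries. Its outcome and $\gamma$ determine a probability $q$ and a finite measure $\Gamma$ on a possibly augmented space, where $\Gamma$ projects to $\gamma$.
- *Sampling* makes further queries. It returns $s\sim q$ together with the exact weight $W=(d\Gamma/dq)(s)$, the density of the absolutely continuous part of $\Gamma$.

The *error* is $\mathbb E\,\mathrm{TV}(q,\Gamma/Z)$. The *cost* is the expected number of queries in the sampling stage. Both are averaged over training. A scheme has *fixed length* $T$ if its sampling stage never makes more than $T$ queries.

Normalizing flows and annealed importance sampling are fixed-length schemes. So are all four MixFlows of Xu and Campbell (2025), for kernels that make boundedly many queries per step.

We next recall generative flows in the case of one move $f$ preserving a probability $\mu$. Suppose an initial probability density $a$, a terminal density $b$ and an outflow $F\ge0$, all in $L^1(\mu)$, satisfy the flow-matching equation

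$$a+F\circ f^{-1}=b+F.\tag{2}$$

Start from $a\mu$, apply $f$ repeatedly, and stop at each state with probability $b/(b+F)$. The output has law $b\mu$, and the expected number of moves is at most $\int F\,d\mu$ (Brunswic et al., 2025, Theorem 2.1). This motivates our construction, although our proofs do not rely on it.

Three limitations of these methods shape what follows.

**Limitation ①:** Formula (1) is a Monte Carlo average. It pays for all $N$ terms at every point, and its fluctuations are typically of order $N^{-1/2}$.

**Limitation ②:** Ensembles keep these fluctuations. With $R$ streams of length $N$, the bound of Xu and Campbell (2025, Theorem 4.4) contains a term of order $R^{-1/2}$, and an evaluation costs $NR$.

**Limitation ③:** The universality proof for EGFs solves (2) approximately with an $N$-term series, made nonnegative by adding an invariant flow of mass at least $N$. Evaluating this solution takes order $N$ steps, so using it directly would save nothing.

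## 3. Stopped MixFlows for Variational Inference

Let $f$ be a bimeasurable bijection preserving $\mu$, where $\mu$ is either $\pi$ or $q_0$. Fix an estimate $c>0$ of $1/Z$, and put

$$a=q_0/\mu,\qquad b=c\gamma/\mu.$$

In the strip $\Omega=\mathcal S\times[0,\infty)$, define the source $A=\{(s,z):z<a(s)\}$, the sink $B=\{(s,z):z<b(s)\}$, and the bijection

$$\Phi:\Omega\setminus B\to\Omega\setminus A,\qquad \Phi(s,z)=\big(fs,\;z-b(s)+a(fs)\big).$$

Let $\tau$ be the first $k\ge0$ at which $\Phi^k$ reaches $B$. Let $\rho$ be the first $k\ge0$ at which $\Phi^{-k}$ reaches $A$. Either may be infinite. A *move* is one application of $\Phi$ or $\Phi^{-1}$.

**Definition 3.1 (Stopped MixFlow).** The stopped MixFlow of length $N$ is the law $q$ on $\mathcal S\times[0,1)$ of the output of Algorithm 1. Its target is $\bar\pi=\pi\otimes\mathrm{Unif}$.

> **Algorithm 1: Sampling**
> 1. Draw $s\sim q_0$ and $u\sim\mathrm{Unif}[0,1)$. Set $(s',z)=(s,ua(s))$.
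> 2. Repeat at most $N$ times: if $z<b(s')$, return $(s',z/b(s'))$; otherwise set $(s',z)\leftarrow\Phi(s',z)$.
> 3. If nothing was returned, return $(s,u)$.

Multiplying $a$ and $b$ by a common constant leaves the output unchanged. When $\mu=\pi$, we may therefore compute with $q_0/\gamma$ and $c$, without knowing $Z$.

Two properties explain this definition.

**Tractability** comes from invertibility. A point of the sink has at most one origin, which gives

$$q(s,u)=c\gamma(s)\,\mathbf 1\{\rho(s,ub(s))<N\}+q_0(s)\,\mathbf 1\{\tau(s,ua(s))\ge N\}.\tag{3}$$

Unlike (1), this formula can be evaluated with early termination. Each search ends as soon as it reaches the source or the sink.

**Speed** comes from a small outflow. Define

$$F_N=\max_{0\le k\le N}\ \sum_{i=0}^{k-1}(a-b)\circ f^{-i}.\tag{4}$$

Then $a+F_{N-1}\circ f^{-1}=\hat b+F_N$, where $\hat b=\min\{b,\,a+F_{N-1}\circ f^{-1}\}$. This is a truncated form of (2), in which each state absorbs as much mass as it can. Since $F_N$ is the maximum of a nearly centered walk, its mass is typically of order $\sqrt N$.

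Section 3.1 turns these properties into upper bounds, and Section 3.2 shows that they are optimal. All proofs are in the appendices.

### 3.1 Rates From Ergodicity

#### 3.1.1 Master Theorem

Put

$$\xi=\frac{q_0-\pi}{\mu},\qquad m_N=\int\max_{0\le k\le N}\sum_{i=0}^{k-1}\xi\circ f^{-i}\,d\mu,\qquad e_N=\min\Big\{1,\ \frac{m_N}{N}+|cZ-1|\Big\}.$$

**Theorem 3.2.** For every $f$, $c$ and $N$ as above:

1. Formula (3) is the exact density of $q$.
2. $\mathrm{TV}(q,\bar\pi)\le e_N$.
3. Sampling takes at most $Ne_N$ moves in expectation.
4. Evaluating (3) at a point drawn from $q$, $\bar\pi$ or $q_0\otimes\mathrm{Unif}$ takes at most $4Ne_N$ moves in expectation.

Neither procedure ever takes more than $N$ moves.

We calibrate $c$ once, from a trajectory $s_1,\dots,s_N$:

$$c=\frac{\sum_t (q_0/\mu)(s_t)}{\sum_t(\gamma/\mu)(s_t)}.\tag{5}$$

This costs about as much as a single evaluation of (1).

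**Corollary 3.3.** Suppose $f$ is ergodic and (5) is computed along the orbit of a draw from $q_0$. Then $e_N\to0$ almost surely. Hence $q\to\bar\pi$ in total variation, at expected cost $o(N)$.

#### 3.1.2 Moves From MCMC Kernels

Ergodicity of one fixed map is hard to verify, so we also use frozen random maps. Let $(f_\theta)$ be a measurable family of $\mu$-preserving bijections, and let $\theta_1,\theta_2,\dots$ be i.i.d.

Assume that $q_0/\gamma$ depends only on a coordinate $x(s)$, and that this coordinate follows a Markov kernel $P$ when the random maps are applied. Assume also that $P$ has a spectral gap $\lambda>0$, meaning that

$$\langle g,(I-P)g\rangle\ge\lambda\operatorname{Var}(g)$$

for every square-integrable $g$ under the stationary law. Reversibility is not required.

The maps of Xu and Campbell (2025, Section 3) have this Markov structure for any involutive MCMC kernel $P$. There $\mu=\pi$, and $q_0$ is chosen to give the auxiliary variables their target conditionals.

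Freeze $\theta_1,\dots,\theta_N$, append a uniform clock $t\in\mathbb Z/N\mathbb Z$ to the state, and set $f(s,t)=(f_{\theta_t}s,t+1)$. To calibrate, start from $q_0$, run $N$ steps of $(I+P)/2$, and use $N$ further steps of $P$ in (5).

**Theorem 3.4.** Let $\sigma^2=\|\xi\|_{L^2(\mu)}^2/\lambda$ be finite. Then $\mathbb E\,e_N\le12\sigma/\sqrt N$. In particular, with $N=\lceil144\sigma^2/\varepsilon^2\rceil\vee1$ and $\varepsilon\le1$, the error is at most $\varepsilon$, and a sample with its exact density takes $O(1+\sigma^2/\varepsilon)$ moves in expectation.

For $\mu=\pi$, the constant is $\sigma^2=\chi^2(q_0\|\pi)/\lambda$.

#### 3.1.3 Translations on Tori

The moves need not depend on the target. Let $q_0=\mu$ be uniform on a torus, and take $f_\theta(s)=s+\theta$ with $\theta$ uniform. Then $\lambda=1$ and $\sigma^2=\chi^2(\pi\|q_0)$. We apply this to two classes:

- $\mathcal B_M$ consists of the measurable functions $\gamma:[0,1)\to[1,M]$, where $M\ge2$.
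- $\mathcal L_{d,L}$ consists of the functions $\gamma=e^{-V}$ on $\mathbb R^d$ with $\nabla V(0)=0$ and $I\preceq\nabla^2V\preceq LI$.

**Corollary 3.5.** For $0<\varepsilon\le1$, there are exact-density schemes with error at most $\varepsilon$ and the following costs:

1. on $\mathcal B_M$, cost $O(M/\varepsilon)$ with $Q=O(M/\varepsilon^2)$;
2. on $\mathcal L_{d,L}$, cost $O((Ld)^3/\varepsilon)$ with $Q=O((Ld)^3/\varepsilon^2)$.

### 3.2 The Price of an Exact Density

**Theorem 3.6.** There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and let $Q$ be any finite training budget. Suppose a scheme has error at most $\varepsilon$ and cost at most $T$ on every target in $\mathcal B_M$. Then:

1. $T\ge c_0M/\varepsilon$.
2. If the scheme has fixed length $T$, then $T\ge c_0M/(\varepsilon^2\log(1/\varepsilon))$.
3. $Q+T\ge c_0M/\varepsilon^2$.

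Part 1 also holds when the error is measured by squared Hellinger distance or by either Kullback–Leibler divergence.

Parts 1 and 3 show that both costs in Corollary 3.5(1) are optimal, jointly in $M$ and $\varepsilon$. Part 2 shows that a fixed-length MixFlow cannot approach this rate, whatever its maps, mixture weights or ensemble size. The obstruction persists for smooth targets.

**Theorem 3.7.** For each $r\ge2$, there are constants $c_r,C_r>0$ such that the following holds for all sufficiently small $\varepsilon$ and all $d\ge C_r\log(1/\varepsilon)$. A scheme with $Q\le\varepsilon^{-r}$ and error at most $\varepsilon$ on $\mathcal L_{d,2}$ has worst-case cost at least

$$\frac{c_r}{\varepsilon\log^6(1/\varepsilon)}.$$

If it has fixed length, that length is at least $c_r/(\varepsilon^2\log^7(1/\varepsilon))$.

The hard targets in both theorems have bounded density ratios to a simple reference, so independence Metropolis converges geometrically on them. The polynomial cost comes from having to report the density.

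## 4. An Exactly Solvable Case

For a perfectly mixing kernel, the two constructions can be compared exactly. Take $\mu=\pi$, $P(x,\cdot)=\pi$ and $c=1/Z$. The partial sums $S_k$ of $\xi$ along the orbit form a centered random walk, with step variance $\sigma^2\in(0,\infty)$.

By (1), the backward MixFlow has expected error $\mathbb E S_N^+/N$. The stopped MixFlow has error $m_N-m_{N-1}$ (Appendix A, Step 3). Kac's (1954) formula for a walk with i.i.d. integrable steps is

$$\mathbb E\max_{0\le k\le N}S_k=\sum_{k=1}^N\frac{\mathbb ES_k^+}{k}.$$

The two expected errors are therefore equal for every $N$.

Let $g_0=0.3989\ldots$ be the mean positive part of a standard Gaussian. By the central limit theorem, the common error is asymptotic to $g_0\sigma/\sqrt N$. The MixFlow takes about $N/2$ moves per sample, while the stopped MixFlow takes $\mathbb E\,m_N\sim2g_0\sigma\sqrt N$. For $\sigma=1$ and $N=10^6$, these formulas give about $500{,}000$ moves against about $800$.

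## 5. Related Work

The closest results are the convergence theorems of Xu, Chen and Campbell (2023) and Xu and Campbell (2025). We use the latter's invertible representation of MCMC, which develops work of Neal (2012) and Murray and Elliott (2012). We know of no earlier rate better than $\varepsilon^{-2}$ for these families under comparable assumptions, and of no earlier lower bound covering all exact-density families.

From Brunswic et al. (2025) we take the combination of invertible ergodic moves with a flow-matching stopping rule, and the principle that the outflow controls the sampling time. Brunswic (2026) develops the theory of generative flows further. Rejection-based variational families (Grover et al., 2018; Bauer and Mnih, 2019) also stop in a state-dependent way. Their densities contain an acceptance integral that must be estimated, whereas (3) is exact for every $c$.

The stopping rule has classical ancestors. It is a truncated filling scheme (Chacon and Ornstein, 1960; Rost, 1971), and (4) is the queue workload of Loynes (1962). For coin tosses, it becomes the matching used in the extra head problem, whose square-root behavior is known (Liggett, 2002; Holroyd and Peres, 2005). Our contribution is to turn this rule into a variational family whose density is as cheap as its sampler, and to prove that family optimal.

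The maximal inequality in Appendix B uses the forward–backward martingale method of Lyons and Zheng (1988). Our hard targets use random cells, as do the lower bounds of Ge, Lee and Lu (2020) for estimating $Z$, and Theorem 3.6(3) is a bound of that familiar kind. Parts 1 and 2 need a different comparison, because training may already have estimated $Z$ to high precision. They use the fact that the density must stay exact on every target consistent with training, including those on which the approximation is poor.

## 6. Limitations and Future Work

First, the speed-up concerns total variation. In Kullback–Leibler divergence, the backward MixFlow already has expected error at most $8\sigma^2/N$, by (10) below and $\mathrm{KL}\le\chi^2$. Theorem 3.6(1) shows that this order cannot be improved. We claim no gain for the evidence lower bound or for estimating $Z$.

Second, errors are measured on the space where the density is available, including auxiliary variables. A marginal can be more accurate. The lower bounds concern black-box access and do not exclude faster families for targets with additional structure.

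Third, $q$ can vanish on a set of small target mass. Mixing in $q_0\otimes\mathrm{Unif}$ with weight $\varepsilon$ restores full support and, by Theorem 3.2, preserves the rates.

Finally, we assume exact arithmetic and report no experiments. The costs are expectations, and rare runs take all $N$ moves. The effect of rounding on the indicators in (3) remains to be studied.

## 7. Conclusion

The optimal cost of black-box variational inference with exact densities is of order $1/\varepsilon$. Geometric convergence is impossible in general, and fixed-length families are quadratically slower than the optimum, up to a logarithm. A flow-matching stopping rule along one ergodic orbit attains the optimum.

## Impact Statement

This work is theoretical and involves no data or deployed system.

## References

- Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*
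- Bauer, M. and Mnih, A. (2019). Resampled priors for variational autoencoders. *AISTATS*.
- Brunswic, L. (2026). Universality and convergence of generative flows. arXiv:2610.05490.
- Brunswic, L. M., Clemente, M., Yang, R. H., Sigal, A., Rasouli, A. and Li, Y. (2025). Ergodic generative flows. *ICML*.
- Chacon, R. V. and Ornstein, D. S. (1960). A general ergodic theorem. *Illinois J. Math.*
- Diluvi, G. C., Bloem-Reddy, B. and Campbell, T. (2024). Mixed variational flows for discrete variables. *AISTATS*.
- Ge, R., Lee, H. and Lu, J. (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *STOC*.
- Grover, A., Gummadi, R., Lázaro-Gredilla, M., Schuurmans, D. and Ermon, S. (2018). Variational rejection sampling. *AISTATS*.
- Holroyd, A. E. and Peres, Y. (2005). Extra heads and invariant allocations. *Ann. Probab.*
- Kac, M. (1954). Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.*
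- Liggett, T. M. (2002). Tagged particle distributions or how to choose a head at random. *In and Out of Equilibrium*.
- Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.*
- Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*.
- Murray, I. and Elliott, L. T. (2012). Driving Markov chain Monte Carlo with a dependent random stream. arXiv preprint.
- Neal, R. M. (2001). Annealed importance sampling. *Stat. Comput.*
- Neal, R. M. (2012). How to view an MCMC simulation as a permutation, with applications to parallel simulation and improved importance sampling. arXiv preprint.
- Rost, H. (1971). The stopping distributions of a Markov process. *Invent. Math.*
- Xu, Z. and Campbell, T. (2025). Asymptotically exact variational flows via involutive MCMC kernels. arXiv:2506.02162.
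- Xu, Z., Chen, N. and Campbell, T. (2023). MixFlows: principled variational inference via mixed flows. *ICML*.

## A. Fundamentals of Stopped MixFlows

**Proof of Theorem 3.2.** Let $\nu=\mu\otimes\mathrm{Leb}$ and $\beta=cZ$, so that $\nu(A)=1$ and $\nu(B)=\beta$. The map $\Phi$ shifts $z$ down by $b$, applies $f$, and shifts $z$ up by $a$. It therefore preserves $\nu$. Since $\Phi$ takes values outside $A$ and $\Phi^{-1}$ takes values outside $B$,

$$\Phi^j\big(A\cap\{\tau\ge j\}\big)=\{\rho=j\}\qquad(j\ge0).\tag{6}$$

Within this identity, $A\cap\{\tau=j\}$ maps onto $\{\rho=j\}\cap B$, and $A\cap\{\tau>j\}$ maps onto $\{\rho=j\}\setminus B$.

*Step 1: the density.* The starting point $(s,ua(s))$ has law $\nu|_A$. By (6), the runs with $\tau<N$ end with distribution $\nu|_{B\cap\{\rho<N\}}$. The substitution $z=ub(s)$ turns this into the first term of (3). The other runs return their starting point and give the second term.

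*Step 2: the outflow.* Write $a_i=a(f^{-i}s)$ and $b_i=b(f^{-i}s)$. While it is defined, $\Phi^{-j}(s,z)$ has height $z-\sum_{i=0}^{j-1}a_i+\sum_{i=1}^jb_i$. It lies in $A$ exactly when

$$z-b_0<\sum_{i=0}^j(a_i-b_i).$$

Hence $\{\rho<N\}\setminus B=\{(s,z):0\le z-b(s)<F_N(s)\}$. Put $r_k=\nu(A\cap\{\tau\ge k\})$. Summing (6) outside $B$ over $j<N$ gives

$$\sum_{k=1}^Nr_k=\int F_N\,d\mu\le m_N+N(1-\beta)^+.\tag{7}$$

The inequality uses $a-b=\xi+(1-\beta)\pi/\mu$. The left side of (7) is $\mathbb E\min\{\tau,N\}$, which is also at most $N$. This proves part 3.

*Step 3: the error.* The first term of (3) is at most $\beta\bar\pi$, and the second has mass $r_N$. The sequence $r_k$ is nonincreasing, so (7) gives

$$\mathrm{TV}(q,\bar\pi)\le(\beta-1)^++r_N\le m_N/N+|\beta-1|.$$

This proves part 2.

Note that $\tau(s,ua(s))=0$ where $a\le b$, and $\rho(s,ub(s))=0$ where $b\le a$. If $\beta=1$, the two terms of $q-\bar\pi=q_0\mathbf 1\{\tau\ge N\}-\bar\pi\mathbf 1\{\rho\ge N\}$ therefore have disjoint supports. The error then equals $r_N=m_N-m_{N-1}$, as used in Section 4.

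*Step 4: the evaluation cost.* Let

$$T_+=\min\{\tau(s,ua(s)),N\},\qquad T_-=\min\{\rho(s,ub(s)),N\}.$$

Evaluation takes at most $T_++T_-$ moves. By Step 3, $T_+$ vanishes unless $a>b$, and $T_-$ vanishes unless $b>a$. Thus $T_++T_-\le N$, which proves part 4 when $e_N\ge1/2$.

Assume now that $e_N<1/2$, so that $\beta>1/2$. By (6), $\nu(B\cap\{\rho\ge k\})=\beta-1+r_k$. Integrating against $\mu\otimes\mathrm{Unif}$ and using (7),

$$\int\max(a,b)\,(T_++T_-)=\int aT_++\int bT_-=2\sum_{k=1}^Nr_k+N(\beta-1)\le2Ne_N.$$

Each of $q$, $\bar\pi$ and $q_0\otimes\mathrm{Unif}$ has density at most $2\max(a,b)$ with respect to $\mu\otimes\mathrm{Unif}$. Part 4 follows. ∎

## B. Convergence Theorems

### B.1 Ergodic Maps

**Proof of Corollary 3.3.** Since $q_0\ll\mu$, Birkhoff's theorem applied to (5) gives $c\to1/Z$ almost surely. It also shows that the integrand defining $m_N$, divided by $N$, tends to zero almost everywhere. This ratio lies between $0$ and $N^{-1}\sum_{i<N}a\circ f^{-i}$, which converges in $L^1(\mu)$. The ratio is therefore uniformly integrable, and $m_N/N\to0$. ∎

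### B.2 Markov Kernels

**Proof of Theorem 3.4.** We may assume $N\ge2\sigma^2$, since otherwise the bound exceeds $1$.

Let $(X_i)$ be the stationary chain with kernel $P$, and let $P^*$ be the adjoint of $P$. On mean-zero functions, $I-(P+P^*)/2$ is self-adjoint and at least $\lambda I$. So there is a function $g$ with

$$\big(I-\tfrac12(P+P^*)\big)g=\xi,\qquad\langle g,\xi\rangle\le\sigma^2.$$

Define

$$\Delta_i=g(X_{i+1})-g(X_i),\qquad D_i=g(X_{i+1})-Pg(X_i),\qquad D_i^*=g(X_{i-1})-P^*g(X_i).$$

Then $\mathbb E\Delta_i^2=2\langle g,\xi\rangle\le2\sigma^2$. The $D_i$ are martingale differences, and the $D_i^*$ are martingale differences in reversed time. They are obtained by centering $\Delta_i$ and $-\Delta_{i-1}$ given $X_i$, so their second moments are also at most $2\sigma^2$. For $1\le j\le N+1$,

$$2\sum_{i=j}^N\xi(X_i)=\sum_{i=1}^ND_i-\sum_{i=1}^{j-1}D_i+\sum_{i=j}^ND_i^*-\Delta_N+\Delta_{j-1}.\tag{8}$$

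The first and fourth terms on the right do not depend on $j$ and have mean zero. By Doob's inequality, the second and third each have expected maximum at most $2\sqrt{2N}\sigma$. The last has expected maximum at most $(\sum_{i=0}^N\mathbb E\Delta_i^2)^{1/2}\le2\sqrt N\sigma$. Therefore

$$\mathbb E\max_{1\le j\le N+1}\sum_{i=j}^N\xi(X_i)\le(2\sqrt2+1)\sigma\sqrt N\le4\sigma\sqrt N.\tag{9}$$

Taking $j=1$ in (8) also gives

$$\Big\|\sum_{i=1}^N\xi(X_i)\Big\|_2\le\sqrt{2N}\sigma+\sqrt2\sigma\le\sqrt{8N}\,\sigma.\tag{10}$$

For every frozen sequence, $f$ preserves $\mu$ times the uniform clock. A backward window of $N$ states thus has the law of a forward window read from its end. Such a window uses $N-1$ distinct parameters $\theta_t$. After averaging over them, its $x$-coordinates form the stationary chain. Hence (9) gives $\mathbb E\,m_N\le4\sigma\sqrt N$.

It remains to control the calibration. For mean-zero $h$,

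$$\big\|\tfrac12(I+P^*)h\big\|^2\le\tfrac12\big(\|h\|^2+\langle h,Ph\rangle\big)\le(1-\lambda/2)\|h\|^2.$$

If $\mu=\pi$, the $\chi^2$-divergence from stationarity after the $N$ lazy steps is at most $e^{-\lambda N/2}\|\xi\|^2\le2\sigma^2/N\le1$. If $\mu=q_0$, it is zero. In either case, the calibration path has a density of $L^2$-norm at most $\sqrt2$ with respect to the stationary path.

Let $\bar\xi$ be the average of $\xi$ along this path. Cauchy–Schwarz and (10) give $\mathbb E|\bar\xi|\le4\sigma/\sqrt N$. By (5), $cZ=1+\bar\xi$ if $\mu=\pi$, and $cZ=1/(1-\bar\xi)$ if $\mu=q_0$. In both cases, $\min\{1,|cZ-1|\}\le2|\bar\xi|$. Thus

$$\mathbb E\,e_N\le\frac{4\sigma}{\sqrt N}+\frac{8\sigma}{\sqrt N}.$$

By Theorem 3.2, sampling and evaluation together take at most $5N\,\mathbb E\,e_N\le5N\varepsilon$ moves in expectation for the stated $N$. ∎

### B.3 Bounded and Log-Concave Targets

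**Proof of Corollary 3.5.** On $\mathcal B_M$ we have $\pi\le M$, so $\chi^2(\pi\|q_0)\le M$. Each visited state takes one query. Part 1 follows from Theorem 3.4 with translations and $N=\lceil144M/\varepsilon^2\rceil$.

For part 2, we apply translations to the random seed of annealed importance sampling (Neal, 2001). We use the following result of Andrieu et al. (2024). If $I\preceq\nabla^2V\preceq LI$, random walk Metropolis with Gaussian proposal covariance $I/(Ld)$ has spectral gap at least $c'/(Ld)$, for an absolute constant $c'>0$.

After one query we may normalize $V(0)=0$. Put $R=V-|x|^2/2$, so that $0\le R\le L|x|^2/2$, and let $n=\lceil Ld\rceil$. Let $\gamma_j$ be the standard Gaussian density times $e^{-jR/n}$. Write $Z_j$ for its mass and $\pi_j=\gamma_j/Z_j$. The target is a known multiple of $\gamma_n$.

Jensen's inequality gives $Z_1/Z_0\ge e^{-1/2}$. By Cauchy–Schwarz, the ratios $Z_{j+1}/Z_j$ are nondecreasing, and they are at most $1$. Hence $g_j:=\pi_{j+1}/\pi_j\le e^{1/2}$.

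For $1\le j<n$, let $P_j$ consist of $O(nLd)$ lazy Metropolis steps for $\pi_j$. We take enough steps that $P_j$ is within $e^{-2n}$ of the projection onto constants, in the operator norm of $L^2(\pi_j)$. Draw $x_0\sim\pi_0$ and $x_j\sim P_j(x_{j-1},\cdot)$, and set

$$w=\prod_{j=0}^{n-1}e^{-R(x_j)/n}.$$

Since $P_j$ preserves $\pi_j$, the law of $x_{n-1}$ weighted by $w$ is $\gamma_n$. Moreover,

$$\mathbb E(w/Z_n)^2=\pi_0\Big[g_0^2\,P_1\big(g_1^2\,P_2(\cdots P_{n-1}g_{n-1}^2)\big)\Big].$$

Multiplication by $g_j^2$ has norm at most $e^{3/4}$ from $L^2(\pi_{j+1})$ to $L^2(\pi_j)$. Replacing the $P_j$ by projections one at a time therefore changes this expression by at most $ne^ne^{-2n}\le1$. After the replacements, it equals

$$\prod_{j=0}^{n-1}\frac{Z_{j+2}Z_j}{Z_{j+1}^2}=\frac{Z_{n+1}/Z_n}{Z_1/Z_0}\le e^{1/2}.$$

So $\operatorname{Var}(w/Z_n)\le e^{1/2}<2$.

The run is a function of a fixed finite number of uniform variables, which form a point $\omega$ of a torus. The measure $w(\omega)\,d\omega$ projects to $\gamma_n$, and evaluating $w$ takes $O((Ld)^3)$ queries. Apply Theorem 3.4 to this augmented target, with translations and $\sigma^2\le2$. ∎

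## C. Lower Bounds

### C.1 General Lower Bound

A *cell family* is a collection of targets $\gamma_J$, indexed by $J\subseteq\{1,\dots,K\}$, with two properties:

- Each query point belongs to a known cell $j$, and the answer there is determined by $\mathbf 1\{j\in J\}$.
- The total mass is $Z=z_0+z_1|J|$, with $z_0,z_1>0$.

For $0<p\le1/2$, put $\bar Z=z_0+z_1pK$ and $\kappa=z_1pK/\bar Z$.

**Lemma C.1.** Suppose that

$$\varepsilon\le e^{-2},\qquad\varepsilon\log(1/\varepsilon)\le\kappa/64,\qquad K\ge\max\{2Q,\ 1/(p\varepsilon^2)\}.$$

Set $G=\kappa^2/(4096p)$. If a scheme has error at most $\varepsilon$ and cost at most $T$ on every $\gamma_J$, then:

1. $T\ge G/\varepsilon$, even if the error is measured by $h^2=1-\int\sqrt{dq\,d\Gamma/Z}$.
2. If the scheme has fixed length $T$, then $T\ge G/(\varepsilon^2\log(1/\varepsilon))$.
3. $Q+T\ge G/\varepsilon^2$.

Since $h^2$ is at most the total variation distance and at most either Kullback–Leibler divergence, part 1 covers all these errors.

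**Proof.** We may assume that each query reveals the bit of its cell, and that training reveals exactly $Q$ distinct bits. Put $\eta=32\varepsilon/\kappa\le1/4$ and $p'=p(1-\eta)$.

Consider three experiments, each consisting of training followed by one sampling run.

- Under $\mathbb P_0$, all bits are independent Bernoulli$(p)$.
- Under $\mathbb P_1$, the bits revealed in training are drawn as Bernoulli$(p)$. The remaining bits are then drawn as independent Bernoulli$(p')$.
- Under $\mathbb P_2$, all bits are independent Bernoulli$(p')$.

The *transcript* consists of the scheme's random seeds and the revealed bits. It determines $U=W/\bar Z$. All divergences below are between laws of the transcript.

The divergence from Bernoulli$(p)$ to Bernoulli$(p')$ is at most $(p-p')^2/(p'(1-p'))\le4p\eta^2=\varepsilon^2/G$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le T\varepsilon^2/G,\qquad\mathrm{KL}(\mathbb P_0\|\mathbb P_2)\le(Q+T)\varepsilon^2/G.\tag{11}$$

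Under $\mathbb P_0$ and $\mathbb P_2$, the ratio $Z/\bar Z$ has variance at most $1/(pK)\le\varepsilon^2$. Its means are $1$ and $1-32\varepsilon$, respectively.

Exactness of the weight gives $\mathbb E[W\mid J,\text{training}]\le Z$ almost surely. This also holds under $\mathbb P_1$, because the joint law of $J$ and the training seed is absolutely continuous with respect to their law under $\mathbb P_0$. Since $Q\le K/2$, we have $\mathbb E_1|J|\le pK(1-\eta/2)$. Therefore

$$\mathbb E_0U\le1,\qquad\mathbb E_1U\le1-16\varepsilon.\tag{12}$$

No accuracy is assumed under $\mathbb P_1$.

*Part 1.* Given $J$ and the training outcome, $\sqrt U$ has mean $\sqrt{Z/\bar Z}\,(1-h^2)$. Also,

$$1-\mathbb E_0\sqrt{Z/\bar Z}=\tfrac12\mathbb E_0\Big(1-\sqrt{Z/\bar Z}\Big)^2\le\varepsilon^2/2.$$

It follows that $\mathbb E_0\sqrt U\ge1-2\varepsilon$. With (12), this gives $\mathbb E_0(1-\sqrt U)^2\le4\varepsilon$.

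Let $Y=1-\min\{\sqrt U,2\}$, so that $|Y|\le1$. The inequality $(y-2)^+\le(y-1)^2/4$ yields

$$\mathbb E_0Y\le3\varepsilon,\qquad\mathbb E_0Y^2\le4\varepsilon.$$

On the other hand, (12) and Jensen's inequality give $\mathbb E_1Y\ge1-\sqrt{1-16\varepsilon}\ge8\varepsilon$.

Let $p_0,p_1$ be densities of the two transcript laws, and put $H^2=\int(\sqrt{p_1}-\sqrt{p_0})^2$. We have

$$p_1-p_0=2\sqrt{p_0}\,(\sqrt{p_1}-\sqrt{p_0})+(\sqrt{p_1}-\sqrt{p_0})^2.$$

Integrating against $Y$ and using Cauchy–Schwarz gives $5\varepsilon\le4\sqrt\varepsilon H+H^2$. Hence $H^2\ge\varepsilon$. Since $H^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$, part 1 follows from (11).

*Part 2.* Now let $Y=(1-U)^+\in[0,1]$. Given $J$ and the training outcome, $(1-W/Z)^+$ has mean $\mathrm{TV}(q,\Gamma/Z)$. Moreover,

$$Y\le(1-W/Z)^++(1-Z/\bar Z)^+.$$

Together with (12), this gives

$$\mathbb E_0Y\le2\varepsilon,\qquad\mathbb E_1Y\ge16\varepsilon.\tag{13}$$

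Pad the sampling run to exactly $T$ new bits, using dummy bits if necessary. Under $\mathbb P_0$, the likelihood ratio $\Lambda=d\mathbb P_1/d\mathbb P_0$ is a product of $T$ independent copies of a variable $\ell$. This variable equals $1-\eta$ with probability $p$, and $1+p\eta/(1-p)$ otherwise. It satisfies $\mathbb E\ell=1$, $\ell\le1+\eta$ and $\operatorname{Var}\ell\le2p\eta^2$.

Take $t=\log(1/\varepsilon)$, so that $t\ge2$ and $t\eta\le1$. Taylor's theorem gives

$$\mathbb E\ell^t\le1+\tfrac12t^2(1+\eta)^t\operatorname{Var}\ell\le\exp(3t^2p\eta^2).$$

By (13) and Hölder's inequality,

$$16\varepsilon\le\mathbb E_0[Y\Lambda]\le(2\varepsilon)^{1-1/t}\|\Lambda\|_t\le2e\,\varepsilon\exp(3tp\eta^2T).$$

Since $8/e>e$, we obtain $3tp\eta^2T\ge1$. This implies part 2.

*Part 3.* The first bound in (13) did not use fixed length. By Markov's inequality, it gives $\mathbb P_0(U\le1-16\varepsilon)\le1/8$.

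Given $J$ and the training outcome, $(W-Z)^+$ has mean at most $Z\cdot\mathrm{TV}(q,\Gamma/Z)$. Hence $\mathbb E_2(W-Z)^+\le\varepsilon\bar Z$. Combining this with the mean and variance of $Z/\bar Z$ under $\mathbb P_2$,

$$\mathbb E_2\big(U-(1-32\varepsilon)\big)^+\le2\varepsilon.$$

Thus $\mathbb P_2(U>1-16\varepsilon)\le1/8$. The two transcript laws are at total variation distance at least $3/4$, so Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_2)\ge1$. Part 3 follows from (11). ∎

### C.2 Bounded Targets

**Proof of Theorem 3.6.** Divide $[0,1)$ into $K$ equal intervals, with $K$ as large as Lemma C.1 requires. Let $\gamma_J=M$ on the middle half of each interval indexed by $J$, and $\gamma_J=1$ elsewhere. This is a cell family with $Z=1+(M-1)|J|/(2K)$.

Take $p=1/M$. Then $z_1pK=(M-1)/(2M)\ge1/4$, so $\kappa\ge1/5$ and $G\ge M/102400$. Lemma C.1 applies whenever $\varepsilon$ is below an absolute constant. ∎

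### C.3 Log-Concave Targets

**Proof of Theorem 3.7.** Let $k=\lceil\log_2(2\varepsilon^{-r})\rceil$, and choose $C_r$ so that $d\ge k$. The cells are the $K=2^k$ orthants determined by the first $k$ coordinates, with boundaries assigned arbitrarily.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/4]$ and equals $1$ on $[1/2,\infty)$. Choose $C\ge1$ with $|\chi'|^2\le C$ and $|\chi''|\le C$. Define

$$\psi(x)=\prod_{i=1}^k\chi(k|x_i|),\qquad\alpha=\frac1{2Ck^3},\qquad V_J(x)=\tfrac34|x|^2-\alpha\,\psi(x)\,\mathbf 1\{\text{the cell of }x\text{ is in }J\}.$$

The function $\psi$ vanishes near the cell boundaries. So $V_J$ is smooth, $\nabla V_J(0)=0$, and each query depends on one bit.

The Hessian of $\psi$ is supported on a $k\times k$ block whose entries are bounded by $Ck^2$. Thus $\|\alpha\nabla^2\psi\|\le1/2$, and $e^{-V_J}\in\mathcal L_{d,2}$.

Under $\mathcal N(0,\tfrac23I)$, each coordinate has density at most $1/2$. A union bound shows that $\psi=1$ with probability at least $1/2$. Consequently, $v=\mathbb E(e^{\alpha\psi}-1)$ lies in $[\alpha/2,1]$. By symmetry of the orthants,

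$$Z=z_0\big(1+v|J|/K\big),\qquad z_0=\int e^{-3|x|^2/4}\,dx.$$

With $p=1/2$, we get $\kappa=v/(2+v)\ge\alpha/6$, and $K\ge\max\{2Q,2/\varepsilon^2\}$. Since $k=O_r(\log(1/\varepsilon))$, the remaining hypotheses of Lemma C.1 hold for small $\varepsilon$, and $G\ge c_r/\log^6(1/\varepsilon)$. Parts 1 and 2 of the lemma give the two claims. ∎
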